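# The Limit of Rationality Beyond Choice Depth: An Approximation Scheme, and a Dichotomy When Price Levels Vary

Claude

*Autonomous unpublished manuscript*

The *limit of rationality* (LoR) of Jagabathula and Rusmevichientong is the smallest loss with which a random utility model can fit given choice data. We ask which collections of offers allow it to be approximated efficiently. Offers may carry bounded integer prices, and the no-purchase option is always available. We introduce the *wiring number*, which measures how well a collection can imitate arbitrary graphs of degree three. For every collection, one algorithm computes the LoR within $\epsilon$. The logarithm of its running time is linear in the wiring number and polynomial in $1/\epsilon$ and the logarithm of the input size.

When offers can be observed under a range of common surcharges, we prove a converse at a somewhat finer accuracy. Every collection with a large wiring number needs large linear programs and, under the nonuniform exponential time hypothesis, a running time nearly exponential in that number. With a single price level, the resulting dichotomy persists for unpriced offer sets of bounded overlap, but the time lower bound fails in general. Applications include quasi-polynomial approximation schemes for two-attribute screening rules and for spatial choice on planar road networks.

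*Key words:* limit of rationality, random utility, rank aggregation, extended formulations

## 1. Introduction

Before fitting a richer choice model, an analyst would like to know whether any population of utility maximizers could explain the data. Jagabathula and Rusmevichientong (2019), henceforth JR, defined the LoR for this purpose and asked what makes it hard to compute. They showed that it is easy when a *choice graph* of the offer sets has small tree width or small *choice depth*. These conditions are sufficient, but their failure does not imply hardness. JR left open how to approximate the LoR when the choice depth is unbounded.

This paper identifies the obstruction to approximation. Fix one customer, and cut each offer down to the few products that she likes best. The products and the shortened offers form a bipartite graph. If such graphs cannot imitate all large graphs of degree three, then the LoR can be approximated efficiently. If they can, and the price level varies, then approximation is hard on that very collection.

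### 1.1 Main Contributions

Let $z$ denote the size of the collection and $\mathsf{wn}_r$ its wiring number with stretch $r$. Sections 2 and 3 give the definitions.

1. *An algorithm for every collection.* For $r=O(\epsilon^{-1}\log^2 z)$, the LoR can be computed within $\epsilon$ in time $z^{O((\mathsf{wn}_r+1)r^4)}$ (Theorem 4.1). The method handles log-likelihood, squared and total variation loss. It needs no choice graph or decomposition as input.

2. *A converse for every collection, when the price level varies.* Suppose that $h=\mathsf{wn}_r$ is large and at least $r$. At total variation accuracy of order $1/(r\log h)$, every linear program has size $2^{h^{\Omega(1)}}$. Under the nonuniform exponential time hypothesis (ETH), every circuit has size at least $2^{h/\mathrm{polylog}\,h}$ (Theorem 5.1). These bounds characterize the classes that can be approximated with resources $2^{\mathrm{poly}(\log z,1/\epsilon)}$ (Theorem 5.3).

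3. *A single price level.* The characterization also holds in JR's basic model when offer sets have bounded overlap (Theorem 6.1). Some restriction is necessary, because there are collections with large wiring number on which rank aggregation reduces to weighted matching (Proposition 6.2).

4. *Examples.* Section 3 establishes the following bounds.

| Collection | Wiring number |
|---|---|
| Unpriced, with choice graph of tree width or choice depth below $q$ | $O(q^2)$ |
| Unpriced, linear or threshold screening on two attributes | at most 26 |
| Travel costs on a planar road network | at most 26 |
| Unpriced, threshold screening on three attributes | can be linear in the number of products |

### 1.2 Literature Review

Falmagne (1978) characterized random utility when all offer sets are observed, and Fiorini (2004) gave a network flow formulation. Chang et al. (2026) turn these descriptions into fast solvers for general collections, using exponentially many variables. Chierichetti et al. (2023) give an additive approximation scheme for the collection of all $k$-element sets, with $k$ fixed and all sets weighted equally. We allow arbitrary collections and arbitrary weights.

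Our algorithm follows the pattern of deleting cheap balanced separators, as in Adamaszek and Wiese (2013). The closest algorithmic work is Bonnet and Chang (2026). They combine conditioning with such separators to approximate maximum weight independent sets in classes with strongly edge-sublinear separators. The step from a flow to an induced subgraph adapts Korhonen and Lokshtanov (2024). We also use region growing (Leighton and Rao 1999) and a theorem on stable committees (Jiang et al. 2020).

Proving hardness for every member of a class by routing through it is in the spirit of Marx (2010). Del Pia and Khajavirad (2024) prove results of this kind for exact pseudo-Boolean optimization on hypergraphs of small rank. Our offer sets have unrestricted size, and our hard instances must be choice data that are exactly rational in the positive case.

## 2. Problem Formulation

Let $N=\{1,\dots,n\}$ be the products and let $L\ge1$ be an integer. An *offer* $S$ is a nonempty set of products with integer prices $p_S(i)\in[0,L]$. A *collection* $\mathcal M$ consists of $m\ge2$ offers, with repetitions allowed. Its size is $z=nmL$. Logarithms are to base two.

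Let $\Lambda$ be a nonempty set of *surcharges*, each a multiple of $1/L$ in $[-L,L]$. An *observation* is a pair $(S,\ell)\in\mathcal M\times\Lambda$. A *customer* is a vector $v\in\mathbb R^n$ of valuations such that no $Lv_i$, and no $L(v_i-v_j)$ with $i\ne j$, is an integer. In observation $(S,\ell)$ she buys the product with the largest *surplus* $v_i-p_S(i)$ if this surplus exceeds $\ell$. Otherwise she takes the no-purchase option $0$.

We call a collection *unpriced* if all its prices are zero. An unpriced collection with $\Lambda=\{0\}$ gives JR's ranking model, with option $0$ in every offer set. With several surcharges it gives the constrained rankings of their Section 5.3, with ordered copies of option $0$ only.

Let $\mathscr P$ be the convex hull of the customers' 0/1 choice vectors. The data consist of choice fractions $f_o$ and weights $M_o\ge0$ for the observations $o$, with $\sum_oM_o=1$. Define
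$$\mathsf{LoR}=\min_{x\in\mathscr P}\ \sum_oM_o\,d(f_o,x_o),$$
where $d$ is Kullback–Leibler (KL) divergence, squared Euclidean distance, or total variation (TV) distance.

**Definition 2.1 (Relaxation)** An *$\epsilon$-relaxation* is a polytope $\mathscr R\supseteq\mathscr P$ of choice probability vectors such that every $y\in\mathscr R$ satisfies $(1-\epsilon)y\le x$ for some $x\in\mathscr P$. Its *size* is the least number of inequalities in a linear description, with auxiliary variables allowed.

Such $x$ and $y$ are within TV distance $\epsilon$ in every observation. A relaxation is therefore an approximate test of rationality that does not depend on the data.

**Lemma 2.2 (Finitely Many Valuations)** *There are explicit sets $V_i$ of size $z^{O(1)}$ such that every vector in $\prod_iV_i$ is a customer, and every customer chooses as one of these does.*

*Proof:* Choices depend only on the signs of $v_i-v_j-d$ and $v_i-d$, for multiples $d$ of $1/L$ in $[-2L,2L]$. Any gap longer than $2L+2$ between consecutive members of $\{0,v_1,\dots,v_n\}$ can be shortened by an integer to a length in $(2L+1,2L+2]$ without changing these signs. The fractional parts of the numbers $Lv_i$ matter only through their order. We may thus take
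$$V_i=\Big\{\tfrac1L\Big(a+\tfrac{(b-1)n+i}{n^2+1}\Big): a\in\mathbb Z,\ |a|\le5nL^2,\ b\in N\Big\}.\qquad\blacksquare$$

## 3. Substitution Graphs and Wiring Number

**Definition 3.1 (Substitution Graph)** Choose $U\subseteq N$, valuations on $U$ with distinct fractional parts, and some of the offers. For each chosen offer $S$, order $S\cap U$ by decreasing surplus and *retain* a nonempty initial segment $\bar S$. The bipartite graph on $U$ and the chosen offers that joins each $S$ to the members of $\bar S$ is a *substitution graph* of $\mathcal M$.

We call a simple graph *subcubic* if all its degrees lie in $\{1,2,3\}$. A *subdivision with stretch $r$* replaces each edge by a path of length at most $r$. The new vertices are called *inner*.

**Definition 3.2 (Wiring Number)** The *wiring number* $\mathsf{wn}_r(\mathcal M)$ is the largest $h\ge0$ such that every subcubic graph with at most $h$ edges has a subdivision with stretch $r$ that is isomorphic to a substitution graph of $\mathcal M$.

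The collection of all pairs, JR's hard example, has $\mathsf{wn}_2\ge\lfloor n/2\rfloor$. To bound the wiring number from above, it suffices to exclude the subdivisions of a single graph.

### 3.1 Collections with Simple Choice Graphs

A choice graph has the offer sets as its vertices and satisfies the following condition. Whenever $\mathcal C$ separates $\mathcal A$ from $\mathcal B$, choices that are rationalizable on $\mathcal A\cup\mathcal C$ and on $\mathcal B\cup\mathcal C$ are rationalizable jointly. Its choice depth is the minimum, over tree decompositions, of the largest value of $|\bigcup_{S\in\mathcal X}S|-\min_{S\in\mathcal X}|S|$ over the bags $\mathcal X$.

**Proposition 3.3** *Let $\mathcal M$ be unpriced. If the sets $S\cup\{0\}$ have a choice graph of tree width or choice depth less than $q$, then $\mathsf{wn}_r(\mathcal M)=O(q^2)$ for all $r$.*

The proof is in Appendix A.

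### 3.2 Screening Rules and Spatial Choice

**Proposition 3.4** *In each of the following cases, $\mathsf{wn}_r(\mathcal M)\le26$ for all $r$.*

*(a) The collection is unpriced, the products are points in $\mathbb R^2$, and each offer consists of the products in a closed half-plane.*

*(b) Products and offers are located at vertices of a connected planar network with positive integer edge lengths. Every offer contains all products, and $p_S(i)$ is the distance from $S$ to $i$.*

*Proof:* We draw any substitution graph so that, whenever $\bar S\cap\bar S'=\varnothing$, the edges at $S$ avoid the edges at $S'$.

In case (a), place $S$ in the convex hull of $\bar S$ and use straight edges. Suppose that the last product of $\bar S$ is valued above the last product of $\bar S'$. Then no product of $\bar S$ belongs to $S'$, since it would have been retained there. The half-plane of $S'$ therefore separates the two hulls.

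In case (b), draw edges along shortest paths. Let $i\in\bar S$ and $j\in\bar S'$. Then $i$ beats $j$ in $S$ and $j$ beats $i$ in $S'$, so
$$p_S(i)+p_{S'}(j)<p_S(j)+p_{S'}(i).$$
If the two paths met, exchanging their tails would contradict this inequality.

Now divide each edge of $K_{3,3}$ into three, obtaining 27 edges. In any subdivision of this graph, offers on vertex-disjoint edges of $K_{3,3}$ have no common neighbor. If such a subdivision were a substitution graph, we would obtain a drawing of $K_{3,3}$ in which vertex-disjoint edges never meet. The Hanani–Tutte theorem rules this out. ∎

Case (a) includes collections of unbounded choice depth. Take the vertices of a convex polygon and offer the adjacent pairs. Any $n-1$ of the cyclic choices are rationalizable, but all $n$ are not. Every choice graph is therefore complete, with tree width $n-1$ and choice depth $n-2$.

**Example 3.5 (Two Filters and Three)** For integer attributes, the filter "$a_i\le s$ and $b_i\le t$" is equivalent to $3^{a_i-s}+3^{b_i-t}\le2$. Case (a) therefore applies to it.

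With three attributes, place products $u_j$ at $(j,-j,0)$ and $w_k$ at $(-q,-q,k)$, for $1\le j,k\le q$. Threshold filters produce all the sets $\{u_j,w_1,\dots,w_k\}$. Rank the $u_j$ first and then $w_q,\dots,w_1$. The top two products of such a set are $u_j$ and $w_k$. Hence $\mathsf{wn}_4\ge\lfloor q/2\rfloor$.

## 4. Limits of Rationality for Small Wiring Numbers

**Theorem 4.1 (Approximation Scheme)** *There is an absolute constant $C$ with the following property. Given $\mathcal M$, $\Lambda$ and $\epsilon\in(0,1/2]$, put $r=\lceil C\epsilon^{-1}\log^2m\rceil$. A deterministic algorithm constructs an $\epsilon$-relaxation in time*
$$z^{O((\mathsf{wn}_r(\mathcal M)+1)\,r^4)}.$$
*Within this bound, times a polynomial in the encoding length of the data, it computes the LoR within $\epsilon$ for any of the three losses. It also finds a distribution over customers whose loss is at most $\mathsf{LoR}+\epsilon$.*

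The algorithm guesses the valuations of a few products, after which no other product matters in many offers. A small wiring number then yields a cheap separator, and the algorithm recurses on the pieces.

### 4.1 Boxes and Visible Graphs

A *box* $B$ is given by a set $F$ of *pinned* products and a vector $\bar v\in\prod_iV_i$. It consists of the $v\in\prod_iV_i$ with $v\le\bar v$ and with equality on $F$.

A product $i\in S\setminus F$ is *visible* in $S$ if, under $\bar v$, it beats every product of $S\cap F$. The *visible graph* of $B$ on $\mathcal A\subseteq\mathcal M$ joins each offer of $\mathcal A$ to its visible products. The *outcome* of $S$ for $v$ is the pair $(i,v_i)$, where $i$ has the largest surplus in $S$. It determines the choice from $S$ at every surcharge.

Two facts follow from these definitions.

* For $v\in B$, the outcome of $S$ depends only on the valuations of the products visible in $S$.
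* Every induced subgraph of a visible graph that has no isolated vertices is a substitution graph.

Given rational probability weights $w$ on $\mathcal A$, call a box *$k$-light* if each product is visible in offers of total weight at most $1/k$.

**Lemma 4.2 (Light Boxes)** *For any $\mathcal A$, $w$ and integer $k\ge1$, every box is covered by $z^{O(k)}$ $k$-light sub-boxes, which can be listed in time $z^{O(k)}$ times a polynomial in the encoding length of $w$.*

*Proof:* We use the following case of Theorem 1 of Jiang et al. (2020). Suppose that voters have weak orders over committees that are monotone under inclusion. Then there is a committee of at most $K$ candidates to which any single candidate is strictly preferred by less than a fraction $32/K$ of the voters.

Fix $v\in B$. Treat the offers as voters, replicated in proportion to $w$. Offer $S$ ranks a committee by the best surplus among its members in $S$, taken to be $-\infty$ if there are none. With $K=32k$ we obtain a committee $F'$.

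Pin $F'$ at the values given by $v$. Lower each remaining unpinned cap $\bar v_i$ to the largest value in $V_i$, not exceeding the old cap, at which $i$ is visible in weight at most $1/k$. The value $v_i$ qualifies, so the new box contains $v$. This box is $k$-light and is determined by $F'$ and its valuations. Enumerate all possibilities. ∎

### 4.2 Separators

Two vertex sets *touch* if they intersect or are joined by an edge. A *routing* in a graph consists of a distribution $\nu$ on vertices and, for all $s,t$ in its support, a random connected vertex set $W_{st}$ containing $s$ and $t$. Write $W$ for $W_{st}$ when $s$ and $t$ are drawn independently from $\nu$. The next two lemmas are proved in Appendix B.

**Lemma 4.3 (Separator or Routing)** *Consider a visible graph whose offers have probability weights $w_S\in[1/(2m),2/3]$. Let $0<\theta<1$ and $\rho=\lceil5\theta^{-1}\ln(4m)\rceil$. A polynomial-time procedure either fails or returns a set $\mathcal D$ of offers with $w(\mathcal D)\le\theta$ whose deletion leaves components of weight at most $2/3$.*

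*If it fails, there is a routing in which $W$ contains at least one offer, at most $2\rho$ offers, at most $2\rho$ products, and no isolated vertex of the graph. Moreover, $\Pr[S\in W]\le120\rho\,w_S$ for every offer $S$.*

**Lemma 4.4 (Routings Give Subdivisions)** *Suppose that a bipartite graph has a routing with $|W|\le\lambda$, where $\lambda\ge4$. Suppose that two independent copies of $W$ touch with probability at most $1/(140h)$. Then every subcubic graph with at most $h$ edges has a subdivision with stretch $10\lambda$ that occurs as an induced subgraph.*

**Corollary 4.5** *If the box is $k$-light and $k\ge2^{17}\rho^2(\mathsf{wn}_{40\rho}(\mathcal M)+1)$, the procedure does not fail.*

*Proof:* Suppose that it fails, and put $\beta=120\rho/k$. Each product is adjacent to an offer of $W$ with probability at most $\beta$. An offer that is not isolated has weight at most $1/k$, so it lies in $W$ with probability at most $\beta$.

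Two copies of $W$ touch only if they share an offer, or a product of one is adjacent to an offer of the other. This has probability at most $6\rho\beta=720\rho^2/k$. Lemma 4.4, with $\lambda=4\rho$ and $h=\mathsf{wn}_{40\rho}+1$, now contradicts Definition 3.2. ∎

The weights that matter for the loss are not known in advance. The next lemma gives separators that rarely delete any given offer.

**Lemma 4.6 (Balanced Splits)** *Let $|\mathcal A|\ge2$, let $B$ be a box, let $k$ be as in Corollary 4.5, and put $J=\lceil\theta^{-1}\log m\rceil$. In time $z^{O(kJ)}$ one can list pairs $(B',\mathcal D)$, with $B'$ a sub-box of $B$ and $\mathcal D\subseteq\mathcal A$, such that:*

1. *Each component of the visible graph of $B'$ on $\mathcal A\setminus\mathcal D$ has at most $\frac45|\mathcal A|$ offers.*
2. *For each $v\in B$, some distribution on the listed pairs with $v\in B'$ satisfies $\Pr[S\in\mathcal D]\le10\theta$ for all $S\in\mathcal A$.*

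*Proof:* Start with $\psi_S=1$ for all $S\in\mathcal A$, and run $J$ rounds. In each round put $\Psi=\sum_S\psi_S$ and
$$w_S=\frac5{6|\mathcal A|}+\frac{\psi_S}{6\Psi}.$$
Branch over the $k$-light sub-boxes $B'$ of $B$ from Lemma 4.2. In each branch, obtain $\mathcal D$ from Lemma 4.3, list $(B',\mathcal D)$, and double $\psi$ on $\mathcal D$.

Property 1 holds because the components have weight at most $2/3$. For property 2, follow a branch in which every box contains $v$. Each round multiplies $\Psi$ by at most $1+6\theta$. An offer that is deleted $c$ times thus satisfies $2^c\le m(1+6\theta)^J$, so $c\le10\theta J$. Choose one of the $J$ pairs uniformly. ∎

### 4.3 Proof of Theorem 4.1

Put $\Delta=\lceil\log_{5/4}m\rceil$ and $\theta=\epsilon/(10\Delta)$. We define polytopes $Q(\mathcal A,B)$ whose coordinates are indexed by an offer and an outcome.

If $\mathcal A=\{S\}$, take the convex hull of the unit vectors of the outcomes of $S$ that occur in $B$. Otherwise, for each pair $(B',\mathcal D)$ from Lemma 4.6, form the Cartesian product of the polytopes $Q(\mathcal A_j,B')$ over the offer sets $\mathcal A_j$ of the components. Set the coordinates of $\mathcal D$ to zero. Let $Q(\mathcal A,B)$ be the convex hull of all these products.

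Let $Q$ be the polytope for $\mathcal M$ and the full box. The recursion has depth at most $\Delta$, and it has two properties.

* Every vertex of $Q(\mathcal A,B)$ records the outcomes of a single customer of $B$ on a subset of the offers. Indeed, distinct components have disjoint visible products. We can therefore combine their customers coordinate by coordinate within $B'$ without changing any outcome.
* For every $v\in\prod_iV_i$, some point of $Q$ gives each outcome of $v$ a value of at least $1-\epsilon$. To obtain it, use the distribution of Lemma 4.6 at every level. Each offer is then deleted with probability at most $10\theta\Delta=\epsilon$.

Let $H$ be the nonnegative linear map that converts outcomes into choices. By the two properties, the choice probability vectors $y$ that satisfy $(1-\epsilon)y\le Hq$ for some $q\in Q$ form an $\epsilon$-relaxation $\mathscr R$.

Formulation sizes add under Cartesian products. Under convex hulls of unions they add as well, with one extra inequality for each term (Balas 1998). The total size and time are therefore $z^{O(kJ\Delta)}$. Here $J$, $\Delta$ and $\rho$ are $O(r)$, and $40\rho\le r$ when $C$ is large. Thus $k=O((\mathsf{wn}_r+1)r^2)$ suffices. The algorithm need not know $\mathsf{wn}_r$: it doubles $k$ until no call fails.

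Finally, minimize the loss over $\mathscr R$, obtaining $y$ and $q$. The minimum is at most the LoR. Decomposing $q$ along the recursion gives a distribution over customers with choice probabilities $x\ge(1-\epsilon)y$. Replacing $y$ by $x$ raises the TV, KL and squared losses by at most $\epsilon$, $2\epsilon$ and $4\epsilon$, respectively.

The ellipsoid method performs this minimization to accuracy $\epsilon$. For KL loss, first mix $y$ with weight $\epsilon$ toward the average of $n+1$ customers, each of whom puts a different option far above all others. This bounds the gradient and costs at most $2\epsilon$. Rescaling $\epsilon$ by a constant completes the proof. ∎

## 5. Limits of Rationality for Large Wiring Numbers

Put $L^*=9(n+1)L$, and let $\Lambda^*$ consist of all multiples of $1/L^*$ in $[-L^*,L^*]$. Replacing $L$ by $L^*$ changes the size only polynomially.

By *nonuniform ETH* we mean the following hypothesis: for some $\delta>0$ and all large $s$, satisfiability of 3-CNF formulas with $s$ clauses has no Boolean circuit of size $2^{\delta s}$.

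**Theorem 5.1 (Lower Bounds)** *There are absolute constants $c,C,h_0>0$ with the following property. Let $\max\{h_0,r\}\le h\le\mathsf{wn}_r(\mathcal M)$, let $\Lambda=\Lambda^*$, and put $\epsilon=c/(r\log h)$.*

*(a) Every $\epsilon$-relaxation has size at least $2^{h^c}$.*

*(b) Assume nonuniform ETH. Every circuit that reads data for this fixed $\mathcal M$ and distinguishes $\mathsf{LoR}=0$ from $\mathsf{LoR}\ge\epsilon$ under TV loss has size at least $2^{h/\log^Ch}$. The same holds for KL and squared loss with $\epsilon^2$ in place of $\epsilon$.*

### 5.1 Encoding Independent Sets

**Lemma 5.2 (Encoding)** *Let $\Gamma$ be subcubic with $11|E(\Gamma)|\le\mathsf{wn}_r(\mathcal M)$, and let $\Lambda=\Lambda^*$. There is a subdivision $\Gamma'$ of $\Gamma$ whose paths have odd lengths between $3$ and $11r$, together with an event $E_a$ for each vertex $a$ of $\Gamma'$, such that:*

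1. *The probability of $E_a$ is a linear function $\pi_a(x)$ of the choice probabilities. It is one coordinate or the difference of two, taken from observations of a single offer $s(a)$. No coordinate is used twice.*
2. *Adjacent vertices have disjoint events.*
3. *For each independent set $X$, there is a customer $v^X$ for whom $E_a$ holds for all $a\in X$.*
4. *Each offer $S$ in the image of $s$ has a set $K_S\supseteq s^{-1}(S)$ that lies in the closed neighborhood of one vertex. The choices of $v^X$ in the observations of $S$ used in property 1 depend only on $X\cap K_S$.*

*Proof:* Some substitution graph $G$, with valuations $v$, is a subdivision of $\Gamma$ with path lengths in $[11,11r]$. Each inner offer retains a first and a second product.

*Switches.* On each path, choose an offer at distance at least three from both ends, and let $u$ be its first product. Both offers adjacent to $u$ are inner. If $u$ is first in both, lower $v_u$ until it has just become second in one of them. The two crossing values differ, because fractional parts are distinct. All retained sets remain initial segments.

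Each path now has a *switch*, meaning an inner product that is first in one inner offer and second in the other. As in Lemma 2.2, we may take the valuations to be multiples of $1/(n+1)$ of magnitude at most $5nL$, still with distinct fractional parts. With $\eta=1/(3(n+1))$, the surpluses of products of $G$ within an offer then differ by at least $3\eta$.

*The graph.* Assign to each product $u$ an adjacent inner offer $s(u)$. Whenever an inner offer is assigned to its second product, delete the offer and join its two products. Call the result $\Gamma'$, and put $s(S)=S$ for each surviving offer. Reassigning a switch changes the length of its path by one and affects no other path. We can therefore make all path lengths odd.

*The events.* For a product $u$, let $E_u$ be the event that $u$ has the largest surplus in $s(u)$ and that the customer values it within $\eta$ of $v_u$. With $\sigma=v_u-p_{s(u)}(u)$, its probability is
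$$\pi_u(x)=x_{u,(s(u),\sigma-\eta)}-x_{u,(s(u),\sigma+\eta)}.$$
For a surviving offer $S$, let $E_S$ be the event that nothing is bought from $S$ at the surcharge $\min_{u\in\bar S}(v_u-p_S(u))-\eta$. All these surcharges lie in $\Lambda^*$, so property 1 holds.

If $u\in\bar S$, then $E_u$ forces a purchase at the surcharge defining $E_S$. If a deleted offer had first product $u$ and second product $u'$, then $E_u$ and $E_{u'}$ together would make $u$ beat $u'$ in $s(u')$. This contradicts $E_{u'}$, which proves property 2.

Let $v^X$ value each product $u\in X$ at $v_u$, and all other products so low that they are never bought. Add a small fixed perturbation to avoid ties.

If $S\in X$, its retained products lie outside $X$, and its other products have surplus below the surcharge. If $u\in X$, the only product that could beat it in $s(u)$ is a neighbor in $\Gamma'$, which lies outside $X$. This proves property 3.

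Let $K_S$ be $\bar S$, together with $S$ if it survives. At the surcharges used for $S$, customer $v^X$ can buy only retained products. This proves property 4. ∎

### 5.2 Proof of Theorem 5.1

*Part (a).* We use the Max-Cut lower bound of Kothari et al. (2017). Suppose that points $x^\xi$, for $\xi\in\{0,1\}^q$, and affine functions $\Phi_K$, for graphs $K$ on $q$ vertices, are such that $\Phi_K(x^\xi)$ is the fraction of edges of $K$ cut by $\xi$. Suppose that a polytope contains all $x^\xi$, and that on it each $\Phi_K$ is at most $3/2$ times the optimal cut fraction. Then the polytope has size $2^{q^{\Omega(1)}}$.

Take rooted subcubic trees $T_1,\dots,T_q$ of depth $O(\log q)$, each with $q-1$ leaves at odd depth and $q-1$ at even depth. For each ordered pair $i\ne j$, join a new vertex $a_{ij}$ to its own odd leaf of $T_i$ and its own even leaf of $T_j$. Lemma 5.2 applies to this graph for some $q=\Theta(\sqrt h)$. Absorb the inner vertices into the trees. The parities are preserved, and the depth becomes $O(r\log h)$.

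Define
$$\Phi_{ij}(x)=\pi_{a_{ij}}(x)-\sum_{bb'}\big(1-\pi_b(x)-\pi_{b'}(x)\big),$$
where the sum runs over the edges of the two tree paths from the roots to the neighbors of $a_{ij}$.

For a single customer, let $\xi_i$ indicate the event at the root of $T_i$. Each term of the sum is 0 or 1. If all terms vanish, the events alternate along both paths. Hence $\Phi_{ij}\le\xi_i(1-\xi_j)$ in every case.

Conversely, given $\xi$, let $X$ contain the even levels of $T_i$ when $\xi_i=1$ and the odd levels when $\xi_i=0$. Add each $a_{ij}$ with $\xi_i=1$ and $\xi_j=0$. This is a maximal independent set, so the events that hold for $v^X$ are exactly those of $X$. Its choice vector $x^\xi$ gives $\Phi_{ij}=\xi_i(1-\xi_j)$.

Let $\Phi_K$ be the average of $\Phi_{ij}+\Phi_{ji}$ over the edges of $K$. Its maximum on $\mathscr P$ is the optimal cut fraction, which is at least $1/2$. On an $\epsilon$-relaxation the maximum grows by $O(\epsilon r\log h)$, which is at most $1/4$ when $c$ is small. The cited bound proves (a).

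*Part (b).* Combine the quasi-linear PCP of Dinur (2007) with the linear-size reduction of Bogdanov et al. (2002). In polynomial time, they turn a formula with $s$ clauses into a bounded-degree graph with at most $s\log^{O(1)}s$ vertices. The graph is 3-colorable if the formula is satisfiable. Otherwise, every 3-coloring leaves linearly many edges monochromatic.

Let $\Gamma_0$ be the Cartesian product of this graph with a triangle, and let $n_0$ be its number of vertices. In the first case $\Gamma_0$ is 3-colorable. In the second, its independent sets have size at most $(1/3-\gamma)n_0$ for an absolute $\gamma>0$, because they are proper partial colorings of the original graph.

Replace each vertex of degree $d$ in $\Gamma_0$ by a path on $2d-1$ vertices, attaching its edges at the odd positions. The resulting graph $\Gamma_1$ is subcubic.

*A fixed host.* The Beneš (1965) network with $2^j$ inputs and outputs has $O(j)$ layers. It routes any bijection from inputs to outputs along vertex-disjoint paths of equal length, which can be found in polynomial time. Split each vertex into adjacent incoming and outgoing parts. Attach $\lfloor2^j/3\rfloor$ hubs to disjoint triples of inputs, and join the outputs in pairs.

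This host is subcubic and has $O(j2^j)$ edges. Apply Lemma 5.2 to it once, with $2^j=\Theta(h/\log h)$, obtaining $\Gamma'$.

For a suitable $s=h/\log^{O(1)}h$, there are enough hubs for the vertices of $\Gamma_1$. Route the two ends of each edge of $\Gamma_1$ to a joined pair of outputs. This gives an induced subgraph $\Gamma''$ of $\Gamma'$ that subdivides $\Gamma_1$ into odd paths of length $O(r\log h)$. Each vertex outside $\Gamma''$ has at most one neighbor in it.

For each edge of $\Gamma_0$, designate an end edge of its path as a *cross edge*. No vertex meets two cross edges. Deleting the cross edges leaves a tree $T_g$ for each vertex $g$ of $\Gamma_0$.

Call a vertex of $T_g$ *positive* if it lies on the side of the bipartition that meets the cross edges, and *negative* otherwise. Negative vertices have degree two in $T_g$. If there are $b_g$ of them, there are $b_g+1$ positive vertices, and deleting any positive vertex leaves a perfect matching. An independent set can thus have more than $b_g$ vertices in $T_g$ only by taking all its positive vertices. Writing $\alpha$ for the independence number, we get
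$$\alpha(\Gamma'')\le\sum_gb_g+\alpha(\Gamma_0).\tag{1}$$

*The data.* For an independent set $I$ of $\Gamma_0$, let $X_I$ contain the positive vertices of $T_g$ for $g\in I$, and the negative vertices for $g\notin I$. It is a maximal independent set of $\Gamma''$.

Give equal weight to the observations used by the vertices of $\Gamma''$, and zero weight to all others. For each offer $S$ involved, property 4 lets us choose an edge $gg'$ of $\Gamma_0$ with $K_S\cap V(\Gamma'')\subseteq T_g\cup T_{g'}$. On the observations of $S$, let $f$ be the average of the choices of the three customers $v^{X_I}$ with $I=\varnothing,\{g\},\{g'\}$.

Suppose that $\Gamma_0$ is 3-colorable, and let $I$ be a uniformly random color class. Then $I\cap\{g,g'\}$ is uniform on these three sets. By property 4, the random customer $v^{X_I}$ reproduces $f$, so $\mathsf{LoR}=0$.

In all cases, $\pi_a(f)$ equals $1/3$ for positive $a$ and $2/3$ for negative $a$. These values sum to $\sum_gb_g+n_0/3$. If the formula is unsatisfiable, property 2 and (1) give
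$$\sum_{a\in V(\Gamma'')}\big(\pi_a(f)-\pi_a(x)\big)\ge\gamma n_0\qquad\text{for all }x\in\mathscr P.$$
This sum involves $O(n_0r\log h)$ observations and coordinates. The TV loss is therefore $\Omega(1/(r\log h))$. By the Cauchy–Schwarz and Pinsker inequalities, the other two losses are $\Omega(1/(r\log h)^2)$.

Since the host and its encoding are fixed, the reduction has circuits of size $h^{O(1)}$. Nonuniform ETH now gives (b). ∎

### 5.3 The Dichotomy

**Theorem 5.3 (Dichotomy with Varying Price Levels)** *Fix a class of collections and one of the three losses. Consider the following statements, in which the polynomials may depend on the class.*

1. *$\mathsf{wn}_r(\mathcal M)\le\mathrm{poly}(r,\log z)$ for all $\mathcal M$ in the class and all $r$.*
2. *For all $\mathcal M$ in the class, all surcharge sets and all $\epsilon$, there is an $\epsilon$-relaxation of size $2^{\mathrm{poly}(\log z,1/\epsilon)}$.*
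3. *For the same inputs and any data, an algorithm computes the LoR within $\epsilon$ in time $2^{\mathrm{poly}(\log z,1/\epsilon)}$ times a polynomial in the length of the data.*

*In statements 2 and 3, the parameter $L$ in $z$ is enlarged as needed for the surcharges. Statements 1 and 2 are equivalent, and they imply statement 3. Under nonuniform ETH, all three are equivalent.*

*Proof:* Theorem 4.1 shows that statement 1 implies the others. Conversely, let $h=\mathsf{wn}_r(\mathcal M)$, and assume that $h\ge\max\{h_0,r\}$, since otherwise there is nothing to prove. Note that $\log h=O(\log z)$.

Statement 2 and Theorem 5.1(a) give $h^c\le\mathrm{poly}(r,\log z)$. Statement 3 and Theorem 5.1(b) give $h/\log^Ch\le\mathrm{poly}(r,\log z)$. ∎

## 6. Limits of Rationality at a Single Price Level

In this section, collections are unpriced and $\Lambda=\{0\}$. Define $\mathsf{wn}^\circ_r$ as in Definition 3.2, but require $\bar S=S\cap U$. The substitution graphs are then induced subgraphs of the incidence graph of products and offers.

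**Theorem 6.1 (Bounded Overlap)** *For every unpriced collection, Theorem 5.1 holds with $\Lambda=\{0\}$ when $\mathsf{wn}$ is replaced by $\mathsf{wn}^\circ$. If, for a fixed $t$, no $t$ offers of any collection in an unpriced class share $t$ products, then Theorem 5.3 holds for that class with the same changes.*

The condition includes every class with offer sets of bounded size. The proof is in Appendix C. The next example shows that Theorem 5.1(b) cannot simply be restated with $\Lambda=\{0\}$.

**Proposition 6.2 (A Matching Exception)** *There are unpriced collections with $O(q^2)$ products and offers, and with $\mathsf{wn}_6\ge\lfloor q/2\rfloor$, for which linear optimization over $\mathscr P$ takes polynomial time when $\Lambda=\{0\}$.*

*Proof:* For each edge $e$ of the complete graph $K_q$, create a product $u_e$, and a product $w_{e,a}$ for each end $a$ of $e$. Let $U_0$ be the set of all $u_e$. The offers are
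$$T_{e,a}=\{w_{e,a},u_e\},\qquad S_a=\{w_{e,a}:e\ni a\}\cup U_0.$$
Rank the $w$-products first, and retain only these in each $S_a$. Every subcubic subgraph of $K_q$ then appears with stretch six.

To maximize a sum of rewards for choices, guess the best option $\alpha$ in $U_0\cup\{0\}$. Let $X$ be the set of $w$-products ranked above it. The offer $S_a$ can yield any member of $X\cap S_a$, and it yields $\alpha$ if there is none. If $\alpha=0$, the problem separates over the vertices $a$. For each $a$, enumerate the choice from $S_a$ and optimize the offers $T_{e,a}$ independently.

If $\alpha=u_{e^*}$, also guess which of the two $w$-products of $e^*$ lie in $X$. For $e\ne e^*$, the best reward from the two offers $T_{e,\cdot}$ depends only on which of their $w$-products lie in $X$. These optima can be attained simultaneously, because offers for different edges share only option $0$.

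This reward cannot increase when $X$ grows, since a product outside $X$ may be placed directly after $\alpha$. We may thus assume that each vertex contributes at most one product to $X$, apart from those of $e^*$.

For each $e=ab\ne e^*$, form a triangle on $a$, $b$ and a new vertex. Its three edges represent adding $w_{e,a}$, $w_{e,b}$, or both to $X$. Weight them by the resulting change in total reward. A maximum weight matching (Edmonds 1965) gives an optimal ranking. ∎

## 7. Conclusion and Extensions

When the price level can vary, the ability to imitate sparse graphs is the only obstruction to approximating the LoR with quasi-polynomial resources. The same is true at a single price level for unpriced offer sets of bounded overlap. The exponents in Theorem 4.1 are large, so the result locates the boundary of tractability and does not supply a practical solver.

Three questions remain open here. The first is the classification at a single price level with unrestricted overlap, which must accommodate Proposition 6.2. The second is whether a bounded wiring number allows polynomial time for each fixed $\epsilon$. The third is the corresponding classification for exact computation.

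## Appendix A: Proof for Section 3

*Proof of Proposition 3.3.* Take a tree decomposition that attains the assumed bound. Every ranking chooses at most $q$ distinct options from the sets in any one bag. For tree width this is immediate. For choice depth, all the choices lie among the top $q$ options of the bag's union.

Suppose that a substitution graph $G$ subdivides a cubic expander with $p\ge100q$ vertices. Assign each vertex of the expander to an offer of $G$ that is equal or adjacent to it. Some bag $\mathcal C$ separates the remaining offers into families $\mathcal A$ and $\mathcal B$, each of which receives at most $2p/3$ vertices.

At most $3q$ offers of $G$ lie in $\mathcal C$, because their first products take at most $q$ values. Hence both families receive $\Omega(p)$ vertices.

By expansion, $\Omega(p)$ edges of the expander leave the set assigned to $\mathcal A$. Each gives a walk in $G$ that meets either $\mathcal C$ or a product adjacent to both $\mathcal A$ and $\mathcal B$. Every vertex lies on $O(1)$ of these walks. There are thus $\Omega(p)-O(q)$ such products.

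Choose a set $Y$ containing at least a seventh of these products, no two of which share a retained set. For $u\in Y$, fix adjacent offers $A_u\in\mathcal A$ and $B_u\in\mathcal B$. In both offers, $u$ is the most highly valued member of $Y$.

Let the ranking $\sigma$ list $Y$ in order of valuation, then option $0$, then the rest. Let $Z$ consist of $0$ and the options that $\sigma$ chooses from $\mathcal C$. For $u\in Y\setminus Z$, record the pair formed by the $\sigma$-best members of $Z$ available in $A_u$ and in $B_u$.

Suppose that $|Y|>q+(q+1)^2$. Then two products $u$ and $u'$, with $u$ ranked first, record the same pair $(\alpha,\beta)$. Let $\sigma_u$ put $Z\cup\{u\}$ on top in the order of $\sigma$, and define $\sigma_{u'}$ likewise. Both rankings agree with $\sigma$ on $\mathcal C$.

The ranking $\sigma_u$ chooses $u$ from $A_u$. It chooses $\alpha$ from $A_{u'}$, since $u\notin A_{u'}$. These choices require $u\succ\alpha\succ u'$.

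The ranking $\sigma_{u'}$ chooses $u'$ from $B_{u'}$, and either $u'$ or $\beta$ from $B_u$. These choices require $u'\succ u$. This contradicts the defining property of a choice graph.

Hence $|Y|=O(q^2)$ and $p=O(q^2)$. Cubic expanders exist for all large even $p$, so the proposition follows. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.3

Regard two offers as adjacent when they share a visible product. Start with $\phi_S=1$ and run $T=\lceil4m\log m\rceil$ rounds. In each round put $\Phi=\sum_S\phi_S$, and give offer $S$ the length $y_S=\lceil\phi_S/(w_S\Phi)\rceil$. Then $y_S\ge1$ and $\sum_Sw_Sy_S\le2$.

*Region growing.* Choose a remaining offer $c$. Let $d(S)$ be the least total length of a path from $c$ to $S$ among the remaining offers, counting both ends. Layer $j$ consists of the offers with $d(S)-y_S<j\le d(S)$. Let $\mathrm{vol}_j$ be the sum of the weights of layers $1,\dots,j$.

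Take the first $j\ge1$ for which layer $j+1$ has weight at most $\theta\,\mathrm{vol}_j/2$. Since $\mathrm{vol}_1\ge1/(2m)$ and $\mathrm{vol}_j\le2$, we have $j\le\rho$. Add layer $j+1$ to $\mathcal D$, and set aside the *cluster* $\{S:d(S)\le j\}$. The cluster has no remaining neighbors. Repeat until no offers are left.

Each $\mathrm{vol}_j$ is at most the sum of $w_Sy_S$ over the offers just removed, so $w(\mathcal D)\le\theta$. If every cluster has weight at most $2/3$, return $\mathcal D$.

*Reweighting.* Otherwise, let $\mathcal C$ be the cluster of weight above $2/3$. It contains at least two offers. Each $s\in\mathcal C$ has a path $P_s$ to its center of length at most $\rho$. Put
$$g_S=\frac{w(\{s\in\mathcal C:S\in P_s\})}{w_S}\le2m,$$
and multiply $\phi_S$ by $1+g_S/(2m)$. Before this update,
$$\sum_S\phi_Sg_S/\Phi\le\sum_{s\in\mathcal C}w_s\sum_{S\in P_s}y_S\le\rho.$$

Declare failure after $T$ rounds. In that case $\Phi\le m\,e^{T\rho/(2m)}$. Since $1+x\ge2^x$ on $[0,1]$, the average of $g_S$ over the rounds is at most $2m(\log m)/T+\rho\log e\le2\rho$.

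*The routing.* Let $\mathcal A^*$ consist of the offers that belong to the heavy cluster in at least $3T/5$ rounds. Averaging gives $w(\mathcal A^*)\ge1/6$. Let $\nu$ be $w$ conditioned on $\mathcal A^*$.

Any $s,t\in\mathcal A^*$ lie together in the heavy cluster in at least $T/5$ rounds. Choose one of these rounds uniformly. Let $W_{st}$ consist of $P_s$, $P_t$, and one shared product for each step of these paths. The size bounds hold, and
$$\Pr[S\in W]\le2\cdot5\cdot6\cdot2\rho\,w_S=120\rho\,w_S.\qquad\blacksquare$$

### B.2 Proof of Lemma 4.4

Let $\Gamma$ be the subcubic graph, and divide each of its edges into five. Map the vertices of the resulting graph independently according to $\nu$. For each edge, independently draw the routing set for the images of its ends.

For two vertex-disjoint edges, the event that their sets touch has probability at most $1/(140h)$. It shares random variables with at most $50h$ other such events. By the Lovász local lemma, some outcome avoids all these events. Fix that outcome.

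For a vertex $a$ of $\Gamma$, let $Z_a$ be the union of the sets of the edges at $a$. For an edge $e$ of $\Gamma$, let $M_e$ be the union of its three middle sets. All these sets are connected and have at most $3\lambda$ vertices. The only pairs that touch are $Z_a$ and $M_e$ with $a\in e$.

For $e=ab$, take a shortest path $P_e$ within $M_e$ from the closed neighborhood of $Z_a$ to that of $Z_b$. It starts in the first middle set and ends in the third, so it has at least three vertices. It is induced and avoids $Z_a\cup Z_b$. Only its first vertex has neighbors in $Z_a$, and only its last has neighbors in $Z_b$. Call these two vertices *terminals* of $a$ and $b$, respectively.

Let $Y_a$ be a minimal connected set that contains the terminals of $a$ and otherwise lies in $Z_a$. We claim that $Y_a$ induces a tree. Otherwise it has a 2-connected block, which has at least four vertices because the graph is bipartite. Each of the at most three terminals has a unique nearest vertex in this block. Deleting another vertex of the block keeps the terminals connected, contradicting minimality.

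By minimality, all leaves of this tree are terminals. The trees $Y_a$ and the paths $P_e$ therefore induce a subdivision of $\Gamma$. Each of its paths has at most $9\lambda+4\le10\lambda$ vertices. ∎

## Appendix C: Proof for Section 6

*Proof of Theorem 6.1.* For the lower bounds, it suffices to prove Lemma 5.2 with $\Lambda=\{0\}$ when $G$ is an induced subgraph of the incidence graph.

Assign to each product $u$ an adjacent inner offer $s(u)$. This time, delete an offer and join its two products when it is assigned to *both* of them. Let $E_u$ be the purchase of $u$ from $s(u)$, and let $E_S$ be no purchase from $S$. Properties 1 and 2 are immediate.

Each path has consecutive products $u_1,\dots,u_4$ whose five adjacent offers are inner. Assign to $u_1$ and $u_3$ their left offers, and to $u_4$ its right offer. Changing the assignment of $u_2$ changes the number of deleted offers by one. We can therefore make every path odd.

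The offer between $u_3$ and $u_4$ is assigned to neither product. Hence the offers that are assigned to exactly one product, viewed as edges between products, form a forest. Some order on the products thus puts the assigned product first in each of these offers.

Let $v^X$ rank the products of $X$ in this order, followed by option $0$ and then all other products. This gives property 3. Property 4 holds with the same sets $K_S$ as before.

For the upper bound, we modify Corollary 4.5. Suppose that the procedure fails, and define
$$\mu(S)=\frac{\Pr[S\in W]}{2\rho},\qquad\mu'(i)=\frac{\Pr[i\in W]}{2\rho}.$$
These measures have total mass at most one and atoms at most $60/k$. Put $\delta=\sum_S\sum_{i\in S}\mu(S)\mu'(i)$.

By two applications of Hölder's inequality, the tuples of $t$ offers and $t$ products in which all incidences are present have mass at least $\delta^{t^2}$. By bounded overlap, each such tuple repeats an entry. Hence $\delta^{t^2}\le60t^2/k$.

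Two copies of $W$ therefore touch in the full incidence graph with probability at most
$$720\rho^2/k+8\rho^2(60t^2/k)^{1/t^2}.$$
Applying Lemma 4.4 to that graph shows that $k=((\mathsf{wn}^\circ_{40\rho}+1)\rho)^{O(t^2)}$ prevents failure. With this value of $k$, the construction in Section 4.3 and the proof of Theorem 5.3 apply unchanged. ∎
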